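# A Short Proof of Identification in Independent Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short and self-contained proof of the identification theorem of Bonhomme and Robin (2005). Factors and errors are mutually independent, with finite variances and non-vanishing characteristic functions. Each factor is non-normal and enters at least two measurements. The theorem states that the directions of the loadings are then identified. For a given number of factors, and under a rank condition, so are the loadings and the distributions of factors and errors, up to sign and permutation. The usual proof goes through the theorems of Kagan, Linnik and Rao, of Marcinkiewicz and of Cramér. We assume none of them: a differencing argument and one analytic lemma, both proved here, are enough.

**JEL codes:** C14, C38.

**Keywords:** Factor models, Independent Component Analysis, identification, characteristic functions.

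## 1 Introduction

The subject of this note is the factor model

$$Y=\Lambda X+U, \tag{1}$$

in which only the $L$ measurements $Y$ are observed. The $K$ factors $X$ and the $L$ errors $U$ are mutually independent, and the $L\times K$ matrix of loadings $\Lambda$ is unknown.

Covariances cannot distinguish $\Lambda$ from its rotations. The central result of Bonhomme and Robin (2005, Theorem 6; hereafter BR) is that, with non-normal factors and under the conditions recalled in Section 2, the full distribution of $Y$ can. Their proof is brief because it quotes Theorem 10.3.1 of Kagan, Linnik and Rao (1973), as does the related work of Eriksson and Koivunen (2003). Nearly all of the difficulty lies in that theorem. Our purpose is to prove BR's result from scratch, and more simply.

Three lines of earlier work are relevant. The first starts with Darmois (1953) and Skitovich (1954), and was brought to Independent Component Analysis by Comon (1994). Finite differences show that a certain sum of factors has a polynomial cumulant generating function. By the theorem of Marcinkiewicz (1939), the sum is normal. By the theorem of Cramér (1936), so is each of its terms. The closest complete account that we know of is Forré (2026, Appendices A.3–A.5 and B). It treats in turn entire characteristic functions, Marcinkiewicz's theorem, Cramér's theorem, finite differences and the theorem of Kagan *et al.*, the last with some further conclusions that are not needed here.

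The second line obtains elementary proofs in special cases. Hyvärinen, Khemakhem and Monti (2023) give one for square models without errors and with smooth densities. It does not cover (1), where $K+L$ independent variables generate only $L$ measurements.

The third line is the analytic theory of characteristic functions (Linnik and Ostrovskii, 1977). From it we take the finiteness of exponential moments when a characteristic function is entire, the transfer of bounds from a sum to its terms, and the "ridge" inequality $|\mathbb Ee^{zV}|\le \mathbb Ee^{(\operatorname{Re}z)V}$, on which proofs of Marcinkiewicz's theorem rest. Eremenko and Fryntov (2021) work, as we do, with the logarithm of the modulus. Bounding one factor of a product from below by means of the other is familiar from stability versions of Cramér's theorem, which go back to Sapogov (1951).

These tools are classical, and our contribution is a shorter route through them. We never prove that the sum of factors is normal. Instead, we pass directly to the single factor of interest. Its log moment generating function is squeezed between two polynomials, so it is a polynomial, and the ridge inequality along one ray bounds its degree by two. The theorems of Marcinkiewicz and Cramér thus merge into one three-step argument. The tail estimates and the appeal to Hadamard's factorization theorem in the textbook proof of Cramér's theorem (Feller, 1971, Section XV.8) disappear, and the Borel–Carathéodory inequality is not needed in their place. Proportional columns of $\Lambda$ call for no separate case.

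Section 2 states the theorem and the two lemmas behind it, and Section 3 concludes. All proofs are in Section 4. We do not revisit BR's other results, on necessary conditions, moment-based identification and estimation.

## 2 Identification of the factor model

We work in BR's setting, with centered measurements.

**Definition 1 (*Representation*)** *Let $L\ge2$. A representation of $Y$ is a triple $(\Lambda,X,U)$ such that $Y\stackrel d=\Lambda X+U$ and:*

*(i) $X_1,\dots,X_K,U_1,\dots,U_L$ are mutually independent and have zero means;*

*(ii) factors have variance one, and errors have finite variances;*

*(iii) each of the columns $\lambda_1,\dots,\lambda_K$ of $\Lambda$ has two or more non-zero entries.*

**Assumption 2 (*No zeros*)** *The characteristic functions of the $X_k$ and the $U_\ell$ have no real zeros.*

**Assumption 3 (*Non-normality*)** *None of the $X_k$ is normally distributed.*

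A sign-permutation matrix is a permutation matrix in which some of the ones may be replaced by $-1$.

**Definition 4 (*Identification*)** *$(\Lambda,X,U)$ is identified if, for each representation $(\tilde\Lambda,\tilde X,\tilde U)$ of $Y$ with the same number $K$ of factors, some sign-permutation matrix $\Pi$ satisfies $\tilde\Lambda=\Lambda\Pi$ and $\tilde X\stackrel d=\Pi^TX$, and moreover $\tilde U\stackrel d=U$.*

As in BR, $K$ is held fixed in this definition. This cannot be avoided, since a factor that is a sum of two independent non-normal variables can always be counted as two factors.

### 2.1 Restrictions on cumulant generating functions

For a real random variable $Z$, let $\varphi_Z$ be its characteristic function. Let $\kappa_Z$ be the continuous logarithm of $\varphi_Z$ with $\kappa_Z(0)=0$, defined on the largest interval around zero where $\varphi_Z\ne0$. If $Z$ has zero mean and finite variance, then $\kappa_Z$ is of class $C^2$, with $\kappa_Z'(0)=0$ and $\kappa_Z''(0)=-\operatorname{Var}(Z)$.

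By independence, any two representations of $Y$, with $K$ and $\tilde K$ factors, satisfy

$$\sum_{k=1}^K\kappa_{X_k}(\lambda_k^Tt)+\sum_{\ell=1}^L\kappa_{U_\ell}(t_\ell)=\sum_{k=1}^{\tilde K}\kappa_{\tilde X_k}(\tilde\lambda_k^Tt)+\sum_{\ell=1}^L\kappa_{\tilde U_\ell}(t_\ell). \tag{2}$$

Indeed, both sides are continuous logarithms of $\varphi_Y(t)$ that vanish at the origin. Equation (2) always holds near $t=0$. If the first representation satisfies Assumption 2, then $\varphi_Y$ has no zeros, and (2) holds on all of $\mathbb R^L$.

Lastly, let $A_2(\Lambda)$ be the $\frac{L(L-1)}2\times K$ matrix with entry $\lambda_{\ell k}\lambda_{mk}$ in row $(\ell,m)$, $\ell<m$, and column $k$.

### 2.2 Semiparametric identification

The following is Theorem 6 of BR.

**Theorem 5 (*Identification of loadings and distributions*)** *Let $(\Lambda,X,U)$ be a representation of $Y$ that satisfies Assumptions 2 and 3.*

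*(i) If $(\tilde\Lambda,\tilde X,\tilde U)$ is any representation of $Y$, with any number of factors, then each $\lambda_k$ is a multiple of some column of $\tilde\Lambda$.*

*(ii) If $A_2(\Lambda)$ has rank $K$, then $(\Lambda,X,U)$ is identified.*

Part (i) is the hard one. Our proof of it uses no moments and does not use Assumption 2. With arbitrary matrices in place of $(\Lambda,I_L)$ and $(\tilde\Lambda,I_L)$, it also proves the statement that BR quote from Kagan *et al.* (BR's Theorem 7). Its brevity is therefore not due to BR's regularity conditions. For the step from (i) to (ii), we keep BR's idea of taking cross-derivatives.

### 2.3 Polynomial cumulant generating functions

Two lemmas are used. The first is due to Fréchet (1909), and we include its proof for completeness. Write $\Delta_hf(s)=f(s+h)-f(s)$.

**Lemma 6** *Let $N\ge1$, and let $f$ be a continuous complex function on $I=[-\delta,\delta]$. If $\Delta_h^Nf(s)=0$ whenever $h>0$ and $[s,s+Nh]\subset I$, then $f$ is a polynomial on $I$.*

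The second carries all the analysis.

**Lemma 7** *Let $V$ and $W$ be independent real random variables. Suppose that $\varphi_V(t)\varphi_W(t)=e^{P(t)}$ for all real $t$ near zero, where $P$ is a complex polynomial. Then $V$ is normal or constant.*

Marcinkiewicz's theorem is the case $W=0$, and Cramér's is the case of a quadratic $P$.

One might hope to prove Theorem 5 without results of this kind. However, we show in 4.4 that part (i) in turn implies Lemma 7, by an elementary construction, when $V$ and $W$ have finite variances and the equality holds on the whole line. Any proof of the theorem must therefore contain that much. Linnik (1956) made a similar observation about Cramér's theorem and the Darmois–Skitovich theorem.

## 3 Conclusion

Under BR's assumptions, identification comes down to two facts. A direction that is missing from a competing representation can be isolated by differencing, which makes a cumulant generating function polynomial. A variable with such a cumulant generating function has only normal or constant independent summands.

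Apart from basic properties of characteristic functions, the proofs below use only Fatou's lemma, Tonelli's theorem, Jensen's inequality and three elementary facts of complex analysis: an everywhere finite moment generating function is entire, the identity theorem holds, and an entire function without zeros has an entire logarithm.

## 4 Proofs

### 4.1 Proof of Theorem 5

**Part (i).** Fix $k$, write $\lambda=\lambda_k$, and suppose that $\lambda$ is not a multiple of any column of $\tilde\Lambda$. Having two non-zero entries, it is not a multiple of any column of $I_L$ either.

Let $S=\sum_jc_jX_j$, where the sum runs over all $j$ such that $\lambda_j=c_j\lambda$ for some scalar $c_j$. Then $S=X_k+W$, with $W$ independent of $X_k$. Keep the terms of (2) that correspond to these $j$ on the left, and move all others to the right. For $t$ near zero this gives

$$\kappa_S(\lambda^Tt)=\sum_{r=1}^Ng_r(b_r^Tt), \tag{3}$$

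where the $g_r$ are functions of one variable, and $\lambda$ is not a multiple of any $b_r$. We may therefore choose vectors $v_r$ with

$$b_r^Tv_r=0,\qquad \lambda^Tv_r=1 .$$

Differencing in $t$ with increment $hv_r$ removes the $r$th term on the right of (3), and acts as $\Delta_h$ on $\kappa_S$. These $N$ operations commute. Applying all of them and evaluating at $t=sv_1$, we obtain

$$\Delta_h^N\kappa_S(s)=0 .$$

If $[s,s+Nh]\subset[-\delta,\delta]$, every point $t$ involved has norm at most $3\delta\max_r\|v_r\|$, so the computation is valid for small $\delta$.

By Lemma 6, $\kappa_S$ is a polynomial near zero. By Lemma 7, $X_k$ is normal or constant. This is impossible, since $X_k$ is non-normal and has variance one.

**Part (ii).** Let $(\tilde\Lambda,\tilde X,\tilde U)$ have $K$ factors. No two columns of $\Lambda$ are proportional, for the same columns of $A_2(\Lambda)$ would then be proportional. By (i), we can thus reorder the factors $\tilde X_k$ so that $\tilde\lambda_k=d_k\lambda_k$ for all $k$, with $d_k\neq0$. Put $f_k(\tau)=\kappa_{X_k}(\tau)-\kappa_{\tilde X_k}(d_k\tau)$. Then (2) reads

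$$\sum_{k=1}^Kf_k(\lambda_k^Tt)=\sum_{\ell=1}^L\big[\kappa_{\tilde U_\ell}(t_\ell)-\kappa_{U_\ell}(t_\ell)\big],\qquad t\in\mathbb R^L. \tag{4}$$

Differentiating with respect to $t_\ell$ and $t_m$, for $\ell<m$, gives

$$\sum_{k=1}^K\lambda_{\ell k}\lambda_{mk}\,f_k''(\lambda_k^Tt)=0 .$$

Since $A_2(\Lambda)$ has rank $K$ and $\lambda_k\ne0$, each $f_k''$ is identically zero. As $f_k(0)=f_k'(0)=0$, so is $f_k$. Hence $X_k\stackrel d=d_k\tilde X_k$, and comparing variances yields $d_k=\pm1$.

The left side of (4) is now zero. Setting all coordinates of $t$ but the $\ell$th to zero gives $\tilde U_\ell\stackrel d=U_\ell$. By independence, these equalities of marginal distributions extend to the joint distributions. ∎

### 4.2 Proof of Lemma 6

For an integer $q\ge1$, divide $I$ into $qN$ equal parts, of length $h$. The relation $\Delta_h^Nf=0$ determines $f$ on this grid from its first $N$ values, and every polynomial of degree less than $N$ satisfies the same relation. So $f$ agrees on the grid with such a polynomial $P_q$. Each grid contains the $N+1$ points of the first one, hence $P_q=P_1$. The union of the grids is dense in $I$, and so $f=P_1$ by continuity. ∎

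### 4.3 Proof of Lemma 7

**Step 1: exponential moments.** Let $S=V+W$ and $F=e^P$. Expanding the sine into exponentials, we have for each $n\geq 0$ and small $h>0$

$$\mathbb E\left(\frac{\sin hS}{h}\right)^{2n}=(-1)^n\,\frac{(\Delta_{2h}^{2n}F)(-2nh)}{(2h)^{2n}}\ \xrightarrow[h\to0]{}\ (-1)^nF^{(2n)}(0).$$

Fatou's lemma gives $\mathbb ES^{2n}\le|F^{(2n)}(0)|$. Because $F$ is entire, it follows that for every real $x$

$$\mathbb Ee^{xV}\,\mathbb Ee^{xW}=\mathbb Ee^{xS}\le2\,\mathbb E\cosh(xS)\le2\sum_{n\ge0}\frac{|F^{(2n)}(0)|}{(2n)!}\,x^{2n}<\infty .$$

Both factors on the left are positive, so both are finite. Thus $M_V(z)=\mathbb Ee^{zV}$ and $M_W(z)=\mathbb Ee^{zW}$ are entire. We may center $V$ and $W$, as this only adds a linear term to $P$. With $Q(z)=P(-iz)$, the identity theorem gives

$$M_V(z)M_W(z)=e^{Q(z)},\qquad z\in\mathbb C .$$

In particular, $M_V$ and $M_W$ have no zeros.

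**Step 2: $\ln M_V$ is a polynomial.** Let $u=\ln|M_V|$ and $w=\ln|M_W|$, so that $u+w=\operatorname{Re}Q$. Write $x=\operatorname{Re}z$. From $|e^{zV}|=e^{xV}$ and Jensen's inequality,

$$u(z)\le u(x),\qquad u(x)\ge0, \tag{5}$$

and the same holds for $w$. Hence $u(z)$ and $w(z)$ are each at most $u(x)+w(x)=\operatorname{Re}Q(x)$. The upper bound on $w$ is a lower bound on $u$, so that

$$\operatorname{Re}Q(z)-\operatorname{Re}Q(x)\ \le\ u(z)\ \le\ \operatorname{Re}Q(x). \tag{6}$$

Now $M_V$ is entire, has no zeros, is positive on the real line, and equals one at the origin. Therefore $M_V(z)=\exp\sum_{n\ge1}a_nz^n$ on $\mathbb C$, with real coefficients $a_n$. It follows that

$$u(re^{i\theta})=\sum_{n\ge1}a_nr^n\cos n\theta,\qquad a_n=\frac1{\pi r^n}\int_0^{2\pi}u(re^{i\theta})\cos n\theta\,d\theta .$$

By (6), the integral is $O(r^{\deg Q})$ as $r\to\infty$. So $a_n=0$ for all $n>\deg Q$.

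**Step 3: its degree is at most two.** If all the $a_n$ are zero, then $V$ is constant. Otherwise, let $a_n$ be the last non-zero coefficient. It is positive, since $u(x)\ge0$ for large $x$. Take $z=re^{2\pi i/n}$ in the first inequality of (5), divide by $a_nr^n$, and let $r\to\infty$. This gives

$$1\le\cos^n(2\pi/n),$$

which is false for every $n\ge3$. Hence $\varphi_V(t)=M_V(it)=\exp(ia_1t-a_2t^2)$, and $V$ is normal or constant. ∎

### 4.4 From Theorem 5 back to Lemma 7

This subsection justifies the remark in 2.3 and is not part of the proof of Theorem 5.

Let $V$ and $W$ have finite variances, with $\varphi_V\varphi_W=e^P$ on $\mathbb R$, and center them. Suppose that $V$ is neither normal nor constant. If $W$ is normal or constant, absorb $\kappa_W$ into $P$ and omit $W$ in what follows. For an integer $m\geq1$ larger than $\deg P$,

$$\sum_{j=0}^m(-1)^j\binom mj P\big(t_1+(j+1)t_2\big)=0. \tag{7}$$

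For each $j$, take as factors $\binom mj$ independent copies of $V$ and as many of $W$, all with loading $(1,j+1)^T$. Rescale these factors to variance one, adjusting the loadings accordingly. Form one model from the even $j$ and another from the odd $j$, both with standard normal errors.

The two models have the same number of factors and satisfy Definition 1 and Assumptions 2 and 3. By (7), they generate the same distribution. Yet the first has a column proportional to $(1,1)^T$ and the second has none, contrary to Theorem 5(i). ∎
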